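# Summable directions and convergent iterates in line search inexact restoration for subanalytic programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The line search Inexact Restoration scheme of Fischer and Friedlander produces search directions that tend to zero. We consider subanalytic problems with Lipschitz continuous gradients over a bounded polyhedron and measure infeasibility by the Euclidean norm. The descent condition on the directions is strengthened in a way that one convex subproblem can always meet. If the restoration step is well defined, the norms of the directions are then summable, without any constraint qualification. If restoration steps are also bounded by a multiple of the square root of the infeasibility, the whole sequence converges to a feasible point satisfying the Approximate Gradient Projection condition. Under a Lipschitz error bound, the worst-case iteration count improves from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-\nu})$, where $\nu<1$ and the constant depend on the problem but not on the starting point. Examples show that the exponents are sharp and that the results fail for the customary tangent directions. A variant with repeated line searches converges under a Hölder bound on the restoration steps, which can be met on every feasible problem of this class.

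**Keywords** Nonlinear programming · Inexact restoration · Line search · Łojasiewicz inequality · Degenerate constraints · Complexity

## 1 Introduction

We study the nonlinear program

$$F(x)\to\min\quad\text{subject to } x\in G:=\{x\in\Omega\mid H(x)=0\},\tag{1}$$

where $F$ is real valued and $H$ maps into $\mathbb R^m$. Infeasibility is measured by the Euclidean norm $h:=\|H\|$. The following assumptions hold throughout.

**(A1)** The set $\Omega\subset\mathbb R^n$ is nonempty, bounded, and given by finitely many affine inequalities $\ell_i(x)\ge0$. The functions $F$ and $H$ are continuously differentiable near $\Omega$, and $\nabla F$, $\nabla H$ are Lipschitz continuous on $\Omega$ with modulus $L>0$.

**(A2)** The restrictions of $F$, $H$, $\nabla F$, $\nabla H$ to $\Omega$ are subanalytic.

Polynomial and real analytic data are covered. Nonlinear inequalities can be included by means of bounded slack variables.

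An Inexact Restoration (IR) method [21] moves from $x^k$ to a more feasible point $y^k$ and then improves the objective along a direction $d^k$. Fischer and Friedlander [16] reduced the second phase to a line search on a penalty function. Their main theorem states that $d^k\to0$ whenever the restoration step is well defined. For projected tangent directions, every accumulation point of $\{y^k\}$ then satisfies the Approximate Gradient Projection (AGP) condition of [22]. More flexible schemes were given in [7, 11], and a stronger optimality condition was reached in [2]. Bueno and Martínez [12] proved an $O(\varepsilon^{-2})$ complexity bound; see [19] for a recent related method. To our knowledge, these global results concern accumulation points or iteration counts only. The whole sequence is shown to converge in [8], but under a decrease of at least first order in the step length, which gradient steps do not provide near a stationary point.

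Outside IR, convergence of iterates is usually derived from the Łojasiewicz inequality [1, 3]. For nonlinear constraints, the closest result is that of Bolte and Pauwels [10] on SQP methods, which needs conditions of Mangasarian–Fromovitz type. Other approaches perturb the constraints [9], assume that they define a manifold [24], or keep all iterates feasible [4, 23]. In IR the iterates are infeasible, the multipliers may be unbounded, and the restoration step is arbitrary to a large extent.

We obtain the following results, where the directions satisfy a strengthened descent condition.

(I) If the restoration step of [16] is well defined, then $\sum_k\|d^k\|<\infty$. If, in addition,

$$\|y^k-x^k\|\le\tilde\beta\,h(x^k)^\alpha\quad\text{for all }k\tag{2}$$

holds with $\alpha=1/2$ and some $\tilde\beta>0$, then the iterates converge to one AGP point (Theorem 2). No constraint qualification is needed, and no smaller $\alpha$ works for all problems.

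(II) Suppose that, for some $\zeta>0$,

$$\operatorname{dist}[x,G]\le\zeta h(x)\quad\text{for all }x\in\Omega.\tag{3}$$

Then the number of iterations with a residual above $\varepsilon$ is $O(\varepsilon^{-\nu})$ for a problem-dependent $\nu<1$, uniformly over starting points and restoration procedures (Theorem 3).

(III) A variant converges to one AGP point under (2) with any $\alpha>0$, without the bound of [16] on the objective in the restoration phase (Theorem 4). Its restoration step exists whenever $G\ne\emptyset$.

All three rest on a Łojasiewicz inequality at infeasible points (Theorem 1). Our setting is narrower than that of [16, Theorem 2], which needs no subanalyticity and allows any compact convex $\Omega$ and any continuous majorant of $\|H\|$. A polyhedral $\Omega$ and $h=\|H\|$ are also what [16, Remark 2] uses to obtain stationarity.

## 2 The model algorithm and its search directions

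For $y\in\Omega$ define

$$T(y):=\{d\mid y+d\in\Omega,\ \nabla H(y)^\top d=0\},$$

$$C(y):=\{d\mid y+d\in\Omega,\ \|H(y)+\nabla H(y)^\top d\|\le h(y)\}.$$

Both sets are convex and compact, $0\in T(y)\subset C(y)$, and they coincide if $y\in G$. Relaxed linearizations of this kind go back at least to Burke and Han [13]. Taylor's formula gives, for $d\in C(y)$ and $t\in[0,1]$,

$$F(y+td)\le F(y)+t\nabla F(y)^\top d+\tfrac L2t^2\|d\|^2,\qquad h(y+td)\le h(y)+\tfrac L2t^2\|d\|^2.\tag{4}$$

Let $d(y)$ and $\hat d(y)$ be the projections of $-\nabla F(y)$ onto $T(y)$ and $C(y)$. They maximize

$$Q_y(d):=-\nabla F(y)^\top d-\tfrac12\|d\|^2$$

over these sets. Put $\chi(y):=Q_y(\hat d(y))$. Each of the two projections $d$ satisfies $-\nabla F(y)^\top d\ge\|d\|^2$. Hence

$$\|d(y)\|^2\le2\chi(y),\qquad\|\hat d(y)\|^2\le2\chi(y),\qquad-\nabla F(y)^\top\hat d(y)\ge\chi(y).\tag{5}$$

As in [16], $x^*\in G$ is an *AGP point* if $d(z^k)\to0$ for some sequence $z^k\to x^*$ in $\Omega$. Such a point is a Karush–Kuhn–Tucker point if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds there. The penalty function is $\Phi(x,p):=pF(x)+(1-p)h(x)$.

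**Model Algorithm**

The parameters are $r\in[0,1)$, $\beta,\gamma,\bar\gamma>0$, $\tau\in(0,1]$, and $\kappa\ge0$.

**Step 0:** *Initialization.* Take $x^0\in\Omega$, $p_0\in(0,1)$, and $k:=0$.

**Step 1:** *Restoration.* Find $y^k\in\Omega$ with

$$h(y^k)\le rh(x^k),\tag{6}$$

$$F(y^k)\le F(x^k)+\beta h(x^k).\tag{7}$$

**Step 2:** *Penalty parameter.* Let $p_{k+1}$ be the largest of $p_k,p_k/2,p_k/4,\dots$ with

$$\Phi(y^k,p_{k+1})-\Phi(x^k,p_{k+1})\le\tfrac12(1-r)(h(y^k)-h(x^k)).\tag{8}$$

**Step 3:** *Direction.* Find $d^k$ with $y^k+d^k\in\Omega$ such that, with $\pi_k:=\max\{\|d^k\|^2,\ \chi(y^k)-\kappa h(y^k)\}$ and for all $t\in[0,\tau]$,

$$F(y^k+td^k)\le F(y^k)-\gamma t\pi_k,\tag{9}$$

$$h(y^k+td^k)\le h(y^k)+\bar\gamma t^2\|d^k\|^2.\tag{10}$$

**Step 4:** *Line search.* Let $t_k$ be the largest of $1,1/2,1/4,\dots$ for which (9) holds at $t=t_k$ and

$$\Phi(y^k+t_kd^k,p_{k+1})-\Phi(x^k,p_{k+1})\le\tfrac12(1-r)(h(y^k)-h(x^k)).\tag{11}$$

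**Step 5:** *Update.* Put $x^{k+1}:=y^k+t_kd^k$, increase $k$ by one, and return to Step 1.

*Remark 1* This is the algorithm of [16] with two changes. First, $\pi_k$ replaces $\|d^k\|^2$ in (9). Second, Step 4 checks (9) at the accepted step. The proof of [16, Theorem 2] uses the descent inequality at $t_k$, although it is guaranteed only if $t_k\le\tau$. The check cannot be omitted. For $F(x)=2x^2$, $H=0$, $\Omega=[-2,2]$, $x^0=1/2$, $y^k=x^k$, and $d^k=d(y^k)$, the test (11) alone yields $x^k=(-1)^k/2$.

The next lemma shows that Step 3 can always be carried out. We assume from now on that $\gamma,\bar\gamma,\tau$ permit this, for example with the values given there.

**Lemma 1** *Let $\eta\in(0,1]$. If $d^k\in C(y^k)$ and*

$$-\nabla F(y^k)^\top d^k\ge\eta\pi_k,\tag{12}$$

*then (9) and (10) hold with $\gamma=\eta/2$, $\bar\gamma=L/2$, and $\tau=\min\{1,\eta/L\}$. Condition (12) is satisfied by the minimizer of $\nabla F(y^k)^\top d+\frac12d^\top B_kd$ over $C(y^k)$ whenever $B_k$ is symmetric with eigenvalues in $[\eta,1/\eta]$. In particular, it is satisfied by $\hat d(y^k)$.*

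*Proof* The first assertion follows from (4) and $\|d^k\|^2\le\pi_k$. For the minimizer $d^k$, the optimality condition tested with $0\in C(y^k)$ gives $-\nabla F(y^k)^\top d^k\ge\eta\|d^k\|^2$. Comparing its objective value with that of $\eta\hat d(y^k)\in C(y^k)$ gives $-\nabla F(y^k)^\top d^k\ge\eta\chi(y^k)$. □

The tangent direction $d(y^k)$ proposed in [16] is admissible if $y^k\in G$, since then $d(y^k)=\hat d(y^k)$. It is also admissible under MFCQ, which we state in Robinson's form.

**Lemma 2** *Suppose that $0\in\operatorname{int}\nabla H(y)^\top(\Omega-y)$ for all $y\in G$. Then there is $\kappa\ge0$ such that $d^k=d(y^k)$ satisfies (12) with $\eta=1$ for every $y^k\in\Omega$.*

*Proof* It suffices to show $Q_y(d(y))\ge\chi(y)-\kappa h(y)$ on $\Omega$. The function

$$y\mapsto\min_{\|w\|=1}\ \max_{z\in\Omega}\ w^\top\nabla H(y)^\top(z-y)$$

is continuous on $\Omega$ and positive on $G$. By compactness there is $\xi>0$ such that $\nabla H(y)^\top(\Omega-y)$ contains the closed ball of radius $\xi$ around $0$ whenever $h(y)\le\xi$. Let $B$ bound $|Q_y(d)|$ for all $y,y+d\in\Omega$, and put $\kappa:=4B/\xi$.

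The claim is clear if $h(y)>\xi$ or if $w:=\nabla H(y)^\top\hat d(y)$ vanishes. Otherwise choose $e\in\Omega-y$ with $\nabla H(y)^\top e=-\xi w/\|w\|$ and put $\lambda:=\|w\|/(\xi+\|w\|)$. Then $(1-\lambda)\hat d(y)+\lambda e\in T(y)$, and concavity of $Q_y$ yields $Q_y(d(y))\ge\chi(y)-2\lambda B$. Since $\|w\|\le2h(y)$, we have $\lambda\le2h(y)/\xi$, and the claim follows. □

In general, tangent directions do not allow the results (I) and (II).

*Example 1* Let $x=(u,w)\in\Omega=[-2,2]^2\times[-2,2]^2$ and

$$F(x)=w_1,\qquad H(x)=(u_1,\ u_2,\ u^\top w).$$

Then $\|u\|\le h(x)\le3\|u\|$, and (3) holds with $\zeta=1$. Let $r\in(0,1)$, and let $\lambda_k\in[0,1/2]$ be any numbers with $\sum\lambda_k^2\le1$. Start from $x^0=(u^0,0)$ with $u^0\ne0$. Given $x^k=(u^k,w^k)$, choose a sign $s_k$ and $0<\eta_k\le r\|u^k\|/3$, and set

$$u^{k+1}:=\eta_k\Big(\sqrt{1-\lambda_k^2},\ s_k\lambda_k\Big),\qquad y^k:=(u^{k+1},w^k).$$

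Then (6) and (7) hold, and so does (2) with $\alpha=1$ and $\tilde\beta=2$. As long as $w^k\in[-3/2,3/2]^2$,

$$d(y^k)=\Big(0,\ 0,\ -\lambda_k^2,\ s_k\lambda_k\sqrt{1-\lambda_k^2}\Big).$$

Along this direction $H$ is constant and $F$ decreases, so the algorithm of [16] takes $t_k=1$. Keep the sign unchanged while $|w_2^k|<1$, and take it opposite to the sign of $w_2^k$ otherwise. Then $w^k$ stays in the stated square, and $\|d(y^k)\|=\lambda_k$ for all $k$.

If $\sum\lambda_k=\infty$, then $w_2^k$ crosses $[-1,1]$ infinitely often, however accurate the restoration is. If $\lambda_k=2\varepsilon$ for $\lfloor\varepsilon^{-2}/4\rfloor$ indices, the order $\varepsilon^{-2}$ is attained on this one problem.

## 3 Convergence analysis

We first construct a function that decreases by a fixed multiple of all relevant residuals. Then we prove the Łojasiewicz inequality and combine the two. For sequences generated by the Model Algorithm, put

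$$E_k:=F(x^k)+\beta h(x^k)-F(y^k)\ge0,\qquad D_k:=h(x^k)+\pi_k+E_k,$$

$$R_k:=\|d^k\|+\|d(y^k)\|+\sqrt{h(x^k)}.$$

By (5) and (6),

$$\chi(y^k)+h(y^k)\le(\kappa+1)D_k,\qquad R_k\le\big(2+\sqrt{2(\kappa+1)}\big)\sqrt{D_k}.\tag{13}$$

With $M:=2(\beta+1)/(1-r)^2$, define

$$\Psi(x,p):=\frac{F(x)+M\Phi(x,p)}{1+Mp}.$$

**Lemma 3** *Suppose that Step 1 is well defined. Then so is the Model Algorithm. There are $\bar p,\bar t,\omega>0$, depending only on its parameters and $p_0$, such that $p_k\ge\bar p$, $t_k\ge\bar t$, and*

$$\Psi(x^k,p_{k+1})-\Psi(x^{k+1},p_{k+1})\ge\omega D_k,\tag{14}$$

$$|\Psi(x^k,p_{k+1})-F(y^k)|\le MD_k\tag{15}$$

*for all $k$.*

*Proof* The bounds on $p_k$ and $t_k$ are obtained as in [16, Lemma 3]. By (6) and (7),

$$\Phi(y^k,p)-\Phi(x^k,p)\le\big(p\beta-(1-p)(1-r)\big)h(x^k).$$

Thus (8) holds for all $p\le\tilde p:=(1-r)/(2(\beta+1-r))$, and $p_k\ge\bar p:=\min\{p_0,\tilde p/2\}$. For $t\le\tilde t:=\min\{\tau,\bar p\gamma/\bar\gamma\}$, conditions (9) and (10) give $\Phi(y^k+td^k,p_{k+1})\le\Phi(y^k,p_{k+1})$. By (8), such a $t$ passes both tests of Step 4. Hence $t_k\ge\bar t:=\tilde t/2$.

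Write $p=p_{k+1}$. From (11), (6), and (9) we get

$$\Phi(x^k,p)-\Phi(x^{k+1},p)\ge\tfrac12(1-r)^2h(x^k),$$

$$F(x^k)-F(x^{k+1})\ge E_k-\beta h(x^k)+\gamma\bar t\pi_k.$$

Adding $M$ times the first inequality to the second proves (14) with $\omega:=\min\{1,\gamma\bar t\}/(1+M)$.

Finally, $\Psi(\cdot,p)=F+\rho h$ for some $\rho\in[0,M]$. Therefore $\Psi(x^k,p)-F(y^k)=E_k+(\rho-\beta)h(x^k)$. Since $M\ge\max\{1,\beta\}$, this gives (15). □

We use three standard facts [14, 15]. Here "definable" refers to the o-minimal structure of globally subanalytic sets.

**(S1)** Bounded subanalytic sets are definable, and so is every set obtained from definable sets by a first-order formula. In particular, $h$ and $\chi$ are definable on $\Omega$.

**(S2)** A definable family of nonempty sets has a definable selection.

**(S3)** If $g:(0,u_0)\to\mathbb R^j$ is definable and bounded, there is an integer $N\ge1$ such that $g(s^N)$ equals a convergent power series in $s$ for small $s>0$.

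Testing a gradient inequality along a definable arc is classical [18], and the optimal value of a subproblem plays a central role in [10]. The new observation is that, on an analytic arc ending in $G$, the tangent pointing toward the endpoint belongs to $C(\cdot)$ after a suitable scaling. This holds however degenerate the constraints are. We write $a_+:=\max\{a,0\}$.

**Theorem 1** *Suppose that (A1) and (A2) hold.*

*(a) For each $v\in\mathbb R$ there are $\theta\in[1/2,1)$ and $K,\delta>0$ such that*

$$(F(y)-v)_+^{2\theta}\le K(\chi(y)+h(y))\quad\text{for all }y\in\Omega\text{ with }F(y)\le v+\delta.\tag{16}$$

*(b) If (3) holds, there are a finite set $V\subset\mathbb R$, $\theta\in[1/2,1)$, and $K>0$ such that*

$$\operatorname{dist}[F(y),V]^{2\theta}\le K(\chi(y)+h(y))\quad\text{for all }y\in\Omega.\tag{17}$$

*Proof* Fix $v$ and a sign $\varsigma\in\{1,-1\}$. If $\varsigma=-1$, assume (3). For $u\in(0,1)$ put

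$$\mu(u):=\inf\big(\{u\}\cup\{\chi(y)+h(y)\mid y\in\Omega,\ F(y)=v+\varsigma u\}\big).$$

By (S1) and (S3), either $\mu$ vanishes near $0$, or $\mu(u)=au^\iota(1+o(1))$ as $u\downarrow0$, with $a>0$ and a rational $\iota\ge1$. We claim that the second alternative holds with $\iota<2$.

Suppose not. Then there is $B>0$ with $\mu(u)<Bu^2<u$ for small $u$. By (S2) and (S3), there are $N\ge1$ and an arc $z(s)\in\Omega$ such that $z(s)$ and $H(z(s))$ are convergent power series and

$$F(z(s))=v+\varsigma s^N,\qquad\chi(z(s))+h(z(s))\le Bs^{2N}\tag{18}$$

for small $s>0$. We will find $\sigma>0$ and $e(s)\in C(z(s))$ with

$$-\nabla F(z(s))^\top e(s)=\sigma Ns^{2N-1}+O(s^{2N}),\qquad\|e(s)\|=O(s^N).\tag{19}$$

Then $\chi(z(s))\ge\sigma Ns^{2N-1}-O(s^{2N})$, which contradicts (18). From now on $s$ is small, and we omit it as an argument.

*Case $\varsigma=1$.* If $g=g_js^j+O(s^{j+1})$ is a scalar or vector power series with $g_j\ne0$, then

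$$g-\sigma sg'=(1-\sigma j)g_js^j+O(s^{j+1}).$$

Choose $\sigma>0$ such that $\sigma j<1$ for the order $j$ of each nonzero series among $\ell_i(z)$ and $H(z)$. Put $e_0:=-\sigma sz'$.

For $g=\ell_i(z)$ we have $\ell_i(z+e_0)=g-\sigma sg'$. Either $g\equiv0$ or $g_j>0$, so $z+e_0\in\Omega$.

For $g=H(z)$ we have $H(z)+\nabla H(z)^\top e_0=g-\sigma sg'$. Either $g\equiv0$ or, by (18), its order is $j\ge1$. In both cases $\|g-\sigma sg'\|\le\|g\|$.

Thus $e_0\in C(z)$, and $e:=s^{N-1}e_0\in C(z)$ by convexity. Differentiating the first relation in (18) gives (19).

*Case $\varsigma=-1$.* By (3) and (S2), there is a definable arc $\bar z\in G$ with $\|\bar z-z\|\le\zeta h(z)=O(s^{2N})$. After replacing $s$ by a power of $s$, and $N$ by the corresponding multiple, $\bar z$ and $F(\bar z)$ are convergent power series too. Since $F(\bar z)=v-s^N+O(s^{2N})$ and $H(\bar z)=0$,

$$\nabla F(\bar z)^\top\bar z'=-Ns^{N-1}+O(s^{2N-1}),\qquad\nabla H(\bar z)^\top\bar z'=0.$$

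Put $e:=\bar z-z+s^N\bar z'$. For $g=\ell_i(\bar z)$ we have $\ell_i(z+e)=g+s^Ng'$. This series is zero or has a positive leading coefficient, so $z+e\in\Omega$. Moreover,

$$\begin{aligned}\|H(z)+\nabla H(z)^\top e\|&\le\|H(z)+\nabla H(z)^\top(\bar z-z)\|+s^N\|(\nabla H(z)-\nabla H(\bar z))^\top\bar z'\|\\&\le\tfrac L2\zeta^2h(z)^2+L\zeta s^N\|\bar z'\|\,h(z)\le h(z).\end{aligned}$$

Hence $e\in C(z)$. Because $\|\bar z-z\|=O(s^{2N})$, (19) holds with $\sigma=1$. This proves the claim.

The claim for $\varsigma=1$ gives (a) with $\theta=\iota/2$. Under (3) it holds for both signs. Each $v\in F(\Omega)$ then has constants $\theta_v\in[1/2,1)$, $K_v>0$, and $\delta_v\in(0,1]$ with

$$|F(y)-v|^{2\theta_v}\le K_v(\chi(y)+h(y))\quad\text{whenever }|F(y)-v|<\delta_v.$$

Finitely many intervals $(v-\delta_v,v+\delta_v)$ cover the compact set $F(\Omega)$. Let $V$ consist of their centers, and take the largest $\theta_v$ and $K_v$. This gives (b). □

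*Remark 2* For polynomial data of degree at most $D$, one can take $\theta\le1-(2D)^{-O(n^2)}$, independently of the number of constraints. Indeed, the set of pairs $(u,\lambda)$ for which some $y\in\Omega$ has $F(y)=v+\varsigma u$ and $\chi(y)+h(y)\le\lambda$ is described by two quantifier blocks of sizes $n+1$ and $n$. By [5, Theorem 14.16], it has a quantifier-free description by polynomials of degree at most $\Lambda=(2D)^{O(n^2)}$. If $\iota>1$, then $(u,\mu(u))$ is a boundary point of this set for small $u$. So one nonzero polynomial of the description vanishes at these points along a sequence $u\downarrow0$. Two of its monomials must then have the same order in $u$. Thus $\iota$ has denominator at most $\Lambda$, and $\iota\le2-1/\Lambda$.

We now come to the main result. The summation argument in its proof is the usual one [1, 3].

**Theorem 2** *Suppose that (A1) and (A2) hold and that Step 1 of the Model Algorithm is well defined. Then $\{F(x^k)\}$ converges to some $v$. Let $\theta\in[1/2,1)$ be an exponent for which (16) holds at $v$.*

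*(a) We have*

$$\sum_{k=0}^\infty\Big(\|d^k\|+\|d(y^k)\|+\sqrt{h(x^k)}\Big)<\infty.$$

*More precisely, with some $\varrho\in(0,1)$,*

$$\sum_{j\ge k}R_j=\begin{cases}O(\varrho^k)&\text{if }\theta=1/2,\\[2pt] O\big(k^{-(1-\theta)/(2\theta-1)}\big)&\text{if }\theta>1/2.\end{cases}\tag{20}$$

*(b) If (2) holds with $\alpha>1-1/(2\theta)$, then $\{x^k\}$ and $\{y^k\}$ have finite length and converge to the same AGP point $x^*\in G$. The value $\alpha=1/2$ always qualifies, and for it $\|x^k-x^*\|$ obeys the bound (20).*

*Proof* By Lemma 3, $p_k$ equals a constant $p$ for large $k$. We consider only such $k$. By (14), the bounded sequence $\Psi(x^k,p)$ decreases to a limit $v$, and $D_k\to0$. Hence $h(x^k)\to0$, $F(x^k)\to v$, and, by (15), $F(y^k)\to v$.

Put $\Delta_k:=\Psi(x^k,p)-v\ge0$. For large $k$, (15), (16), and (13) give

$$\Delta_k\le(F(y^k)-v)_++MD_k\le\big(K(\kappa+1)D_k\big)^{1/(2\theta)}+MD_k.$$

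Since $2\theta\ge1$ and $D_k\to0$, there is $K_1>0$ such that, for large $k$,

$$\Delta_k^{2\theta}\le K_1D_k,\qquad\Delta_k-\Delta_{k+1}\ge\omega D_k.\tag{21}$$

If some $\Delta_k$ vanishes, all later $\Delta_j$ and $D_j$ vanish, and the estimates below are trivial. Otherwise, concavity of $s\mapsto s^{1-\theta}$ and (21) yield

$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge(1-\theta)\Delta_k^{-\theta}\omega D_k\ge(1-\theta)\,\omega\sqrt{D_k/K_1}.$$

Summing and using (13), we obtain $\sum_{j\ge k}R_j=O(\Delta_k^{1-\theta})$.

By (21), $\Delta_{k+1}\le\Delta_k-(\omega/K_1)\Delta_k^{2\theta}$. For $\theta=1/2$ this means geometric decay. For $\theta>1/2$, convexity of $s\mapsto s^{1-2\theta}$ gives

$$\Delta_{k+1}^{1-2\theta}\ge\Delta_k^{1-2\theta}+(2\theta-1)\omega/K_1,$$

so $\Delta_k=O(k^{-1/(2\theta-1)})$. This proves (a).

For (b) we show that $\sum h(x^k)^\alpha<\infty$. We may assume $\alpha\le1$. If $\theta=1/2$, the claim follows from (20). If $\theta>1/2$, Hölder's inequality and (21) give

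$$\sum_{k=N}^{2N-1}h(x^k)^\alpha\le N^{1-\alpha}(\Delta_N/\omega)^\alpha=O\big(N^{1-2\theta\alpha/(2\theta-1)}\big).$$

The exponent is negative, so these bounds are summable over $N=1,2,4,\dots$.

Now $\|y^k-x^k\|\le\tilde\beta h(x^k)^\alpha$ and $\|x^{k+1}-y^k\|\le\|d^k\|$. Hence both sequences have finite length and a common limit $x^*$. It is an AGP point because $h(x^k)\to0$ and $d(y^k)\to0$. For $\alpha=1/2$ we have $\|x^k-x^*\|\le\max\{1,\tilde\beta\}\sum_{j\ge k}R_j$. □

Part (a) places no restriction on $\|y^k-x^k\|$. The next example shows that neither the polynomial rate in (a) nor the threshold in (b) can be improved.

*Example 2* Let $q\ge4$ be even, $x=(a,b,w)\in\Omega=[-1,1]^3$, and

$$F(x)=a^q,\qquad H(x)=b-a^2.$$

The error bound (3) holds. If $h(y)\le1/4$, then $-\frac14a^{q-2}(a,2a^2,0)\in T(y)$, which gives $\chi(y)\ge\frac12a^{2q-2}$. Therefore $a^{2q-2}\le4(\chi(y)+h(y))$ on all of $\Omega$. So (16) and (17) hold with $v=0$, $V=\{0\}$, and $\theta=1-1/q$.

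Start from $(a_0,a_0^2,0)$ with $a_0>0$ and $qa_0^{q-2}\le1/2$. Restore $x^k=(a_k,b_k,w_k)$ to $y^k=(a_k,a_k^2,w_{k+1})$, where $w_{k+1}\in[-1,1]$ is arbitrary. Take

$$d^k=\hat d(y^k)=-g_k(1,2a_k,0),\qquad g_k=\frac{qa_k^{q-1}}{1+4a_k^2}\le\frac{a_k}2.$$

Then $a_{k+1}=a_k-t_kg_k$ and $h(x^{k+1})=t_k^2g_k^2$, where $\bar t\le t_k\le1$. Consequently, $a_{k+1}^{2-q}-a_k^{2-q}$ lies between two positive constants. Writing $\asymp$ for equality up to such constants, we obtain

$$a_k\asymp k^{-1/(q-2)},\qquad\|d^k\|\asymp\sqrt{h(x^k)}\asymp k^{-(q-1)/(q-2)}.$$

Since $(1-\theta)/(2\theta-1)=1/(q-2)$, the rate (20) is attained.

For $\alpha=1-1/(2\theta)=(q-2)/(2q-2)$ we have $h(x^k)^\alpha\asymp1/k$. Steps $w_{k+1}-w_k=\pm\frac12h(x^k)^\alpha$ satisfy (2), and their signs can be chosen so that $w_k$ crosses $[-1/2,1/2]$ infinitely often. This threshold tends to $1/2$ as $q\to\infty$. Thus no $\alpha<1/2$ ensures convergence for all polynomial problems.

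## 4 Dealing with degenerate constraints

The constants in Theorem 2 may depend on the run, and the theorem presupposes that (7) can be met. Section 4.1 removes the first limitation under the error bound (3), which does not require MFCQ. Section 4.2 removes the second by changing the optimization phase.

### 4.1 A worst-case bound under an error bound

Let $L_F$ be a Lipschitz constant of $F$ on $\Omega$. If (3) holds and $\beta\ge\zeta L_F$, a nearest feasible point satisfies (6) and (7), so Step 1 is well defined. Uniform length bounds for unconstrained gradient descent on definable functions were proved by Josz [17]. The following result is uniform also with respect to the restoration procedure.

**Theorem 3** *Suppose that (A1), (A2), and (3) hold and that Step 1 is well defined. Let $\theta$ be as in (17). There is a constant $\Gamma$, depending only on problem (1), the parameters, and $p_0$, with the following property. For every $x^0\in\Omega$, all admissible choices in Steps 1 and 3, and every $\varepsilon\in(0,1]$,*

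$$\#\{k\mid R_k>\varepsilon\}\le\begin{cases}\Gamma(1+|\log\varepsilon|)&\text{if }\theta=1/2,\\[2pt] \Gamma\varepsilon^{-(2-1/\theta)}&\text{if }\theta>1/2.\end{cases}$$

*Moreover, $\sum_kR_k\le\Gamma$.*

*Proof* All constants in this proof depend only on the data named in the theorem. By Lemma 3, the indices split into at most $1+\log_2(p_0/\bar p)$ consecutive blocks on which $p_{k+1}$ has a fixed value $p$. It suffices to count within one block.

Put $\psi_k:=\Psi(x^k,p)$. These numbers are uniformly bounded, and by (14) so are the $D_k$. Hence (13), (15), and (17) give a constant $K_2$ with

$$\operatorname{dist}[\psi_k,V]^{2\theta}\le K_2D_k.$$

By (14), an interval of length $l$ contains $\psi_k$ for at most $1+l/(\omega\eta)$ indices with $D_k\ge\eta>0$.

Let $\delta:=\varepsilon^{1/\theta}$. By (13), $R_k>\varepsilon$ implies that $D_k$ is at least a fixed multiple of $\varepsilon^2$. So the number of indices with $R_k>\varepsilon$ and $\operatorname{dist}[\psi_k,V]\le\delta$ is

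$$O(1+\delta\varepsilon^{-2})=O(\varepsilon^{1/\theta-2}).$$

Next consider the indices with $2^j\delta<\operatorname{dist}[\psi_k,V]\le2^{j+1}\delta$ for an integer $j\ge0$. Their values $\psi_k$ lie in $2|V|$ intervals of length $2^j\delta$, and $D_k\ge(2^j\delta)^{2\theta}/K_2$. Their number is therefore

$$O\big(1+(2^j\delta)^{1-2\theta}\big).$$

Only $O(1+|\log\varepsilon|)$ values of $j$ occur. Summing over $j$ and using $\delta^{1-2\theta}=\varepsilon^{1/\theta-2}$ proves the first assertion.

Finally, the $R_k$ have a uniform bound $\bar R$, and

$$\sum_kR_k=\int_0^{\bar R}\#\{k\mid R_k>\varepsilon\}\,d\varepsilon.$$

The integral is uniformly bounded because $2-1/\theta<1$. □

*Remark 3* In Example 2 the count has the order $\varepsilon^{-(q-2)/(q-1)}=\varepsilon^{-(2-1/\theta)}$, so the exponent is sharp. Under MFCQ on a box, (3) holds by [16, Lemma 2]. In view of Lemma 2 above, Theorems 2 and 3 then apply to the tangent directions of [16]. Unlike the bound in [12], Theorem 3 needs subanalytic data, and $\Gamma$ is not determined by Lipschitz constants alone.

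### 4.2 Restoration without a bound on the objective

Condition (7) can be impossible to meet. For $F(x)=-x$ and $H(x)=x^2$ on $[-1,1]$, it is incompatible with (6) at all small $x^k>0$. The following variant drops (7). Its optimization phase is run to a tolerance, in the spirit of the two-phase scheme of Martínez [20]. The tolerance adapts to the observed restoration steps, so the constants in (2) need not be known.

**Variant**

**Step 0:** *Initialization.* Take $r\in[0,1)$, $x^0\in\Omega$, $b_0:=1$, and $k:=0$.

**Step 1:** *Restoration.* Find $y^k\in\Omega$ with $h(y^k)\le rh(x^k)$.

**Step 2:** *Tolerance.* Let $b_{k+1}$ be the largest $b$ among $b_k,b_k/2,b_k/4,\dots$ with

$$b\,\big(h(x^k)+\|y^k-x^k\|\big)\le2^{-kb}.\tag{22}$$

Put $\varepsilon_k:=2^{-kb_{k+1}}$.

**Step 3:** *Line searches.* Put $z:=y^k$. While $\chi(z)>\varepsilon_k$, replace $z$ by $z^+:=z+t\hat d(z)$, where $t$ is the largest of $1,1/2,1/4,\dots$ with

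$$F(z^+)+2^k\big(h(z^+)-h(z)\big)_+\le F(z)-\tfrac t2\chi(z).\tag{23}$$

**Step 4:** *Update.* Put $x^{k+1}:=z$, increase $k$ by one, and return to Step 1.

*Remark 4* If $G\ne\emptyset$, Łojasiewicz's error bound [6, Theorem 6.4] gives $\alpha,\tilde\beta>0$ with $\operatorname{dist}[x,G]\le\tilde\beta h(x)^\alpha$ on $\Omega$. So Step 1 can always be carried out in accordance with (2).

Near $G$ and for $r>0$, gradient projection is enough. Apply Theorem 1(a) with $v=0$ to the minimization of $P:=h^2$ over $\Omega$ without equality constraints. Denote the corresponding measure by $\chi_P$. Then $P^{2\theta}\le K\chi_P$ where $P\le\delta$. By (4) and (5), backtracking along the projected gradient gives $P(z)-P(z^+)\ge\frac t2\chi_P(z)$ with $t$ bounded away from zero. Thus $P\to0$ from every $x$ with $P(x)\le\delta$. Moreover, while $P(z)>0$,

$$\|z^+-z\|\le t\sqrt{2\chi_P(z)}\le2\sqrt{2K}\,\frac{P(z)-P(z^+)}{P(z)^\theta}\le\frac{2\sqrt{2K}}{1-\theta}\big(P(z)^{1-\theta}-P(z^+)^{1-\theta}\big).$$

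Summation gives (2) with $\alpha=2(1-\theta)$. Where $P(x)>\delta$, the bound (2) is no restriction because $\Omega$ is bounded. There, however, a local method may stall at an infeasible point.

**Theorem 4** *Suppose that (A1) and (A2) hold and that Step 1 of the Variant provides points satisfying (2) for some $\alpha,\tilde\beta>0$. Then every Step 3 terminates. The polygonal path through all points $x^k$, $y^k$, and $z$ has finite length and converges to an AGP point $x^*\in G$. There are $\varrho\in(0,1)$ and $\nu>0$ such that $\|x^k-x^*\|=O(\varrho^k)$ and, after a total of $J$ restorations and line searches, the distance to $x^*$ is $O(J^{-\nu})$.*

*Proof* Step 2 is well defined because (22) holds for small $b$. By (4) and (5), the left-hand side of (23) is at most

$$F(z)-t\chi(z)+L(1+2^k)t^2\chi(z).$$

So (23) holds for all $t\le\min\{1,1/(2L(1+2^k))\}$. Since $\varepsilon_k\ge2^{-k}$, each line search reduces $F$ by at least a fixed multiple of $4^{-k}$. Hence Step 3 ends after $O(4^k)$ line searches.

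Summing (23) over these searches gives

$$h(x^{k+1})\le rh(x^k)+2^{-k}\big(\max_\Omega F-\min_\Omega F\big).$$

Together with (2), this yields $a,B>0$ with $h(x^k)+\|y^k-x^k\|\le B2^{-ak}$ for all $k$. Thus (22) holds for every $b\le\min\{a,1/B\}$, and $b_k$ equals a constant $b>0$ for large $k$. For such $k$,

$$\varepsilon_k=2^{-bk},\qquad h(x^k)+\|y^k-x^k\|\le\varepsilon_k/b,\qquad\chi(x^k)\le\varepsilon_{k-1}\le2\varepsilon_k.\tag{24}$$

In particular,

$$F(x^{k+1})\le F(y^k)\le F(x^k)+L_F\varepsilon_k/b.$$

The possible increases of $F$ are geometrically summable. Therefore $F(x^k)$ converges to some $v$, and $F(x^{k+1})\ge v-O(\varepsilon_k)$. On the other hand, (16) and (24) give $F(x^k)\le v+O(\varepsilon_k^{1/(2\theta)})$. It follows that

$$F(y^k)-F(x^{k+1})=O\big(\varepsilon_k^{1/(2\theta)}\big).$$

In each line search of iteration $k$ we have $\chi(z)>\varepsilon_k$. By (5) and (23),

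$$\|z^+-z\|\le t\sqrt{2\chi(z)}\le2\sqrt2\,\frac{F(z)-F(z^+)}{\sqrt{\varepsilon_k}}.$$

Hence the part of the path from $x^k$ to $x^{k+1}$ has length

$$O\big(\varepsilon_k+\varepsilon_k^{1/(2\theta)-1/2}\big)=O(\varrho^k),\qquad\varrho:=2^{-b(1-\theta)/(2\theta)}<1.$$

This proves finite length and the first rate. By (24) and (5), the limit is an AGP point. The $J$th step belongs to an iteration $k$ with $J=O(4^k)$, which gives the second rate with $\nu=\frac12\log_2(1/\varrho)$. □

For analytic data, Theorem 4 applies to the programs with complementarity constraints in [16, Sect. 4]. No special objective or majorant is needed.

## 5 Final remarks

For tangent directions, Example 1 shows that the lengths of the directions can follow an arbitrary small square summable sequence, even for quadratic constraints with an error bound. Linearizing the sublevel set $\{h\le h(y)\}$ instead of the level set of $H$ removes this obstruction for subanalytic problems over a polyhedron. The price is one convex norm constraint in the subproblem. The restoration conditions and the penalty update of [16] stay as they are.

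The limits obtained here are AGP points. Without a constraint qualification they need not be Karush–Kuhn–Tucker points, which may not exist. We have not treated nonpolyhedral sets $\Omega$ or the non-Lipschitz majorants of [16], and the rate in Theorem 4 is not claimed to be sharp. We also do not know whether a single method can combine the weak hypothesis of Theorem 4 with the rates of Theorem 2 whenever (7) happens to hold.
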